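# HONOR Revisited: A Short Convergence Proof for Non-convex Regularized Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The HONOR algorithm of Gong and Ye solves non-convex sparse learning problems by switching between a Quasi-Newton (QN) step and a Gradient Descent (GD) step. Its limit points are known to be Clarke critical. However, the existing proof rests on eight propositions, the calculus of the Clarke subdifferential, and a separate argument by contradiction for each kind of step. In this paper, we give a short direct proof of the same theorem under the same assumptions. Specifically, we show that a small decrease of the objective forces a small pseudo-gradient at the *start* of a QN-step and at the *end* of a GD-step. This has three benefits: (1) One passage to the limit handles both steps, however they are interleaved. (2) Nothing is needed from non-smooth analysis except the definition of a critical point. (3) The estimates hold at every iteration, so they also give an $O(1/\sqrt K)$ bound on the smallest pseudo-gradient norm in $K$ iterations.

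## 1 Introduction

Non-convex penalties such as SCAD [7], the Log-Sum Penalty (LSP) [5] and the Minimax Concave Penalty (MCP) [13] are widely used in sparse learning, since they shrink large coefficients less than the $\ell_1$ norm does. Gong and Ye [8] designed HONOR to exploit curvature in such problems at the cost of a few matrix-vector products per iteration, and proved that all its limit points are Clarke critical. Although the algorithm is easy to state, its analysis is long. To our knowledge, no shorter proof has appeared.

HONOR descends from OWL-QN [1] and from mOWL-QN [9], a modification with a convergence guarantee. However, both were developed for convex $\ell_1$-regularized problems. Yao and Kwok [12] obtain a simpler analysis by moving the concave part of the penalty into the loss and running mOWL-QN. However, this produces different iterates and requires the penalty to have a Lipschitz derivative, so it does not prove the theorem of [8]. The switching set of HONOR resembles the almost-active set in the projected Newton method of Bertsekas [3]. For methods of that family, Wu and Xie [10, 11] turn a margin from the boundary into an explicit lower bound on the step size, but they treat other algorithms, with bound constraints or the $\ell_1$ penalty. The framework of Attouch, Bolte and Svaiter [2] covers proximal gradient steps. It requires a subgradient at the new iterate to be bounded by a multiple of the step length, a condition that the QN-step is not designed to meet.

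In this paper, we measure stationarity at a point that depends on the step taken: the old iterate for a QN-step, and the new iterate for a GD-step. At that point, the pseudo-gradient is bounded in terms of the decrease of the objective. The pseudo-gradient in turn bounds all one-sided directional derivatives from below, and these bounds pass to the limit by the very definition of Clarke's derivative. No result of [8] is invoked. Remark 2 identifies the ingredients that come from earlier work.

## 2 Non-convex Sparse Learning

The problem under study is

$$\min_{\mathbf x\in\mathbb R^n}\{f(\mathbf x)=l(\mathbf x)+r(\mathbf x)\},\tag{1}$$

with the assumptions of [8]:

**(A1)** $l:\mathbb R^n\to\mathbb R$ is coercive and differentiable, and $\nabla l$ is $L$-Lipschitz.

**(A2)** $r(\mathbf x)=\sum_{i=1}^n\rho(|x_i|)$, where $\rho$ is a concave, non-decreasing $C^1$ function on $[0,\infty)$ with $\rho(0)=0$ and $\rho'(0)\ne0$.

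Thus $\rho'(0)>0$, $r\ge 0$, and $f$ is locally Lipschitz with compact sublevel sets. Integrating $\nabla l$ along a segment gives the usual descent lemma [4]:

$$l(\mathbf x+\mathbf s)\le l(\mathbf x)+\nabla l(\mathbf x)^T\mathbf s+\frac L2\|\mathbf s\|^2.\tag{2}$$

The one-sided directional derivative and Clarke's directional derivative [6] are

$$f'(\mathbf x;\mathbf u)=\lim_{t\downarrow0}\frac{f(\mathbf x+t\mathbf u)-f(\mathbf x)}t,\qquad f^o(\bar{\mathbf x};\mathbf u)=\limsup_{\mathbf x\to\bar{\mathbf x},\,t\downarrow0}\frac{f(\mathbf x+t\mathbf u)-f(\mathbf x)}t.$$

A point $\bar{\mathbf x}$ is *Clarke critical* if $\mathbf 0$ belongs to $\partial^of(\bar{\mathbf x})=\{\mathbf g:f^o(\bar{\mathbf x};\mathbf u)\ge\mathbf g^T\mathbf u\text{ for all }\mathbf u\}$. In other words, $f^o(\bar{\mathbf x};\mathbf u)\ge0$ for all $\mathbf u\in\mathbb R^n$.

## 3 The Optimization Algorithm: HONOR

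We recall the method of [8]. Let $\sigma$ be the sign function, with $\sigma(0)=0$. The vector $\pi(\mathbf x;\mathbf y)$ has $i$-th entry $x_i$ if $\sigma(x_i)=\sigma(y_i)$, and $0$ otherwise. The pseudo-gradient $\diamond f(\mathbf x)$ has entries

$$\diamond_if(\mathbf x)=\begin{cases}\nabla_il(\mathbf x)+\sigma(x_i)\rho'(|x_i|),&x_i\neq0,\\ \nabla_il(\mathbf x)+\rho'(0),&x_i=0,\ \nabla_il(\mathbf x)<-\rho'(0),\\ \nabla_il(\mathbf x)-\rho'(0),&x_i=0,\ \nabla_il(\mathbf x)>\rho'(0),\\ 0,&x_i=0,\ |\nabla_il(\mathbf x)|\le\rho'(0).\end{cases}$$

Since the theorem concerns the infinite sequence of iterates, we omit the stopping rule.

---

**Algorithm 1: HONOR [8]**

Choose $\mathbf x^0$, $\beta,\gamma\in(0,1)$ and $\epsilon,\alpha_0>0$. For $k=0,1,\dots$, compute

$$\mathbf v^k=-\diamond f(\mathbf x^k),\qquad\epsilon^k=\min(\|\mathbf v^k\|,\epsilon),\qquad\mathcal I^k=\{i:0<|x_i^k|\le\epsilon^k,\ x_i^kv_i^k<0\}.$$

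**QN-step** (if $\mathcal I^k=\emptyset$). Let $\mathbf d^k=H^k\mathbf v^k$, where $H^k$ is the L-BFGS matrix, and let $\mathbf p^k=\pi(\mathbf d^k;\mathbf v^k)$. Let $\xi_i^k=\sigma(x_i^k)$ if $x_i^k\ne0$, and $\xi_i^k=\sigma(v_i^k)$ otherwise. The trial point is $\mathbf x^k(\alpha)=\pi(\mathbf x^k+\alpha\mathbf p^k;\boldsymbol\xi^k)$, and the test is

$$f(\mathbf x^k(\alpha))\le f(\mathbf x^k)-\gamma\alpha(\mathbf v^k)^T\mathbf d^k.\tag{3}$$

**GD-step** (if $\mathcal I^k\ne\emptyset$). The trial point $\mathbf x^k(\alpha)$ is any minimizer of the continuous coercive function

$$\phi_\alpha(\mathbf x)=\nabla l(\mathbf x^k)^T(\mathbf x-\mathbf x^k)+\frac1{2\alpha}\|\mathbf x-\mathbf x^k\|^2+r(\mathbf x),$$

and the test is

$$f(\mathbf x^k(\alpha))\le f(\mathbf x^k)-\frac\gamma{2\alpha}\|\mathbf x^k(\alpha)-\mathbf x^k\|^2.\tag{4}$$

**Update.** Let $\alpha^k$ be the first of $\alpha_0,\alpha_0\beta,\alpha_0\beta^2,\dots$ that passes the test, and set $\mathbf x^{k+1}=\mathbf x^k(\alpha^k)$.

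---

As $H^k$ is positive definite, neither test allows $f$ to increase. Hence every iterate lies in the compact set $\mathcal S=\{\mathbf x:f(\mathbf x)\le f(\mathbf x^0)\}$.

**Remark 1** *All we use about the symmetric matrices $H^k$ is that, for constants $\nu,M>0$,*

$$\nu I\preceq H^k\preceq MI.\tag{5}$$

*The original proof uses the same bounds. They follow from the L-BFGS safeguards prescribed in [8, Remarks 6 and 7], as we verify in Supplement D.*

## 4 Convergence Analysis

We state three propositions, one on the pseudo-gradient and one on each step, and then deduce the theorem. Enlarging $L$ and $M$ if necessary, assume $L,M\ge1$, and put

$$a=\frac{1-\gamma}{LM},\qquad\tau=\beta\min(\alpha_0,a),\qquad\Delta^k=f(\mathbf x^k)-f(\mathbf x^{k+1}).$$

The first proposition compares the pseudo-gradient with the directional derivatives (see Supplement A for the proof).

**Proposition 1** *Let $\mathbf x,\mathbf u\in\mathbb R^n$ and $\mathbf v=-\diamond f(\mathbf x)$. Then $f'(\mathbf x;\mathbf u)$ exists and $f'(\mathbf x;\mathbf u)\ge-\mathbf v^T\mathbf u$. Equality holds if every non-zero $u_i$ has the sign of $v_i$.*

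Next, a QN-step controls the pseudo-gradient at the point where it starts (see Supplement B).

**Proposition 2** *In a QN-step, the line search terminates and $\Delta^k\ge\gamma\nu\tau\min(\|\mathbf v^k\|,\epsilon)^2$.*

A GD-step controls the pseudo-gradient at the point where it ends (see Supplement C).

**Proposition 3** *In a GD-step, the line search terminates and $\|\mathbf v^{k+1}\|\le(L+1/\tau)\|\mathbf x^{k+1}-\mathbf x^k\|$.*

The main theorem of [8] now follows.

**Theorem 1** *Under (A1) and (A2), the HONOR iterates $\{\mathbf x^k\}$ have a limit point, and each of their limit points is Clarke critical for problem (1).*

**Proof** By Propositions 2 and 3, the sequence is well defined. It lies in the compact set $\mathcal S$, so it has a limit point, and the non-increasing sequence $f(\mathbf x^k)$ converges. Hence $\Delta^k\to0$.

Let $\mathbf z^k=\mathbf x^k$ if iteration $k$ is a QN-step, and $\mathbf z^k=\mathbf x^{k+1}$ if it is a GD-step. Propositions 2 and 3, together with Eq. (4) and $\alpha^k\le\alpha_0$, give for every $k$

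$$\frac{\gamma}{2\alpha_0}\|\mathbf z^k-\mathbf x^k\|^2\le\Delta^k,\qquad c\,\min(\|\diamond f(\mathbf z^k)\|,\epsilon)^2\le\Delta^k,\tag{6}$$

where $c=\gamma\min\{\nu\tau,\ (2\alpha_0)^{-1}(L+1/\tau)^{-2}\}$. Therefore $\mathbf z^k-\mathbf x^k\to\mathbf 0$ and $\diamond f(\mathbf z^k)\to\mathbf 0$.

Let $\mathbf x^k\to\bar{\mathbf x}$ along a subsequence $\mathcal K$, so that also $\mathbf z^k\to\bar{\mathbf x}$ along $\mathcal K$. Fix $\mathbf u\in\mathbb R^n$. By Proposition 1, for each $k\ge1$ there is $t_k\in(0,1/k)$ with

$$\frac{f(\mathbf z^k+t_k\mathbf u)-f(\mathbf z^k)}{t_k}\ge\diamond f(\mathbf z^k)^T\mathbf u-\frac1k.\tag{7}$$

The right side tends to $0$. The upper limit of the left side along $\mathcal K$ is at most $f^o(\bar{\mathbf x};\mathbf u)$, by definition. Thus $f^o(\bar{\mathbf x};\mathbf u)\ge0$ for every $\mathbf u$. $\square$

The same estimate yields a rate, which [8] does not provide.

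**Corollary 1** *Let $C=(f(\mathbf x^0)-\min f)/c$. For every integer $K>C/\epsilon^2$,*

$$\min_{0\le k\le K}\|\diamond f(\mathbf x^k)\|\le\sqrt{C/K}.$$

**Proof** Since $\sum_{k<K}\Delta^k\le cC$, Eq. (6) gives some $k<K$ with $\min(\|\diamond f(\mathbf z^k)\|,\epsilon)^2\le C/K<\epsilon^2$. The point $\mathbf z^k$ is one of $\mathbf x^0,\dots,\mathbf x^K$. $\square$

**Remark 2** *Several elementary ingredients already appear in [8] and are proved again here. They are the equality case of Proposition 1, the estimates in Eq. (8), the use of concavity within an orthant, the acceptance of short GD-steps, and the bounds on $H^k$. Gong and Ye also observe that short QN-steps are not clipped, along a subsequence tending to a supposed non-critical point. We quantify this at every iteration, in the manner of the step size bounds in [10, Theorem 2] and [11, Theorem 4.1]. Proposition 3 is the relative error estimate for proximal gradient steps [2], derived here from directional derivatives. The limit in Eq. (7) follows the standard proof that $f^o$ is upper semicontinuous [6]. What we add is the choice of $\mathbf z^k$, the resulting estimate (6), and the short proof that they allow.*

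**Remark 3** *Three parts of the original analysis are no longer needed. (1) The proof in [8] uses the Clarke sum rule, the gradient-limit formula, the closed graph of the subdifferential, an explicit description of $\partial^of$, and a limit lemma for the discontinuous map $\diamond f$ (its Propositions 1, 4 and 5). Our Proposition 1 and Eq. (7) replace all of these. (2) It analyzes the QN line search twice, once for termination and once along a subsequence. The second analysis needs a descent inequality for projected steps and the boundedness of $\{\mathbf v^k\}$ and $\{\mathbf p^k\}$. We analyze it once and need neither fact. (3) It distinguishes subsequences with infinitely many GD-steps from the others, and derives a different contradiction for each. Eq. (6) holds for all $k$, so one direct argument suffices.*

## 5 Conclusions

We have given a short proof that all limit points of HONOR are Clarke critical, with the algorithm and its assumptions unchanged. Each iteration bounds the pseudo-gradient at one of its two endpoints in terms of the decrease it achieves. The convergence theorem and an $O(1/\sqrt K)$ rate both follow from this bound. A natural next step is to try the same argument on other methods that combine active-set steps with proximal steps.

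# Supplementary Material

## A Proof of Proposition 1

**Proof** If $x_i=0$, write $\diamond_if(\mathbf x)=\nabla_il(\mathbf x)+w_i$. By definition, $|w_i|\le\rho'(0)$, and $w_i=\sigma(v_i)\rho'(0)$ when $v_i\ne0$. The right derivative of $t\mapsto\rho(|x_i+tu_i|)$ at $0$ is $\sigma(x_i)\rho'(|x_i|)u_i$ if $x_i\neq0$, and $\rho'(0)|u_i|$ if $x_i=0$. Hence $f'(\mathbf x;\mathbf u)$ exists and

$$f'(\mathbf x;\mathbf u)+\mathbf v^T\mathbf u=\sum_{i:\,x_i=0}\big(\rho'(0)|u_i|-w_iu_i\big).$$

Each term is non-negative, and it vanishes if $u_i=0$ or $\sigma(u_i)=\sigma(v_i)$. $\square$

## B Proof of Proposition 2

**Proof** We drop the index $k$ from vectors. If $\mathbf v=\mathbf 0$, then $\mathbf x(\alpha)=\mathbf x$ passes the test and the bound is trivial. Otherwise, put $\theta=\epsilon^k/\|\mathbf v\|\in(0,1]$. We show that every $\alpha\in(0,\theta a]$ passes.

The vector $\mathbf p$ arises from $\mathbf d$ by zeroing the entries with $v_id_i\le0$. With Eq. (5), this gives

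$$\mathbf v^T\mathbf p\ge\mathbf v^T\mathbf d\ge\nu\|\mathbf v\|^2,\qquad\|\mathbf p\|^2\le\|\mathbf d\|^2\le M\,\mathbf v^T\mathbf d\le M^2\|\mathbf v\|^2.\tag{8}$$

In particular, $\alpha\|\mathbf p\|\le aM\epsilon^k\le\epsilon^k$. If $x_ip_i<0$, then $x_iv_i<0$, so $|x_i|>\epsilon^k$ because $\mathcal I^k=\emptyset$. Thus every non-zero coordinate keeps its sign between $\mathbf x$ and $\mathbf x+\alpha\mathbf p$. A zero coordinate either stays zero or takes the sign $\sigma(v_i)=\xi_i$.

It follows that $\mathbf x(\alpha)=\mathbf x+\alpha\mathbf p$ and that each $|x_i+tp_i|$ is affine in $t\in[0,\alpha]$. So $r(\mathbf x+t\mathbf p)$ is concave on this interval, and $r(\mathbf x+\alpha\mathbf p)\le r(\mathbf x)+\alpha r'(\mathbf x;\mathbf p)$. Add Eq. (2), and then use $f'(\mathbf x;\mathbf p)=-\mathbf v^T\mathbf p$ (Proposition 1), Eq. (8) and $\alpha LM\le1-\gamma$:

$$f(\mathbf x(\alpha))-f(\mathbf x)\le\alpha f'(\mathbf x;\mathbf p)+\frac{L\alpha^2}2\|\mathbf p\|^2\le-\alpha\Big(1-\frac{\alpha LM}2\Big)\mathbf v^T\mathbf d\le-\gamma\alpha\,\mathbf v^T\mathbf d.$$

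This is Eq. (3). The search therefore stops, with $\alpha^k=\alpha_0$ or $\alpha^k/\beta>\theta a$. In both cases $\alpha^k\ge\theta\tau$, and so

$$\Delta^k\ge\gamma\theta\tau\nu\|\mathbf v\|^2\ge\gamma\nu\tau(\epsilon^k)^2.\qquad\square$$

## C Proof of Proposition 3

**Proof** Adding $\phi_\alpha(\mathbf x^k(\alpha))\le\phi_\alpha(\mathbf x^k)=r(\mathbf x^k)$ to Eq. (2) gives

$$f(\mathbf x^k(\alpha))\le f(\mathbf x^k)-\frac{1-\alpha L}{2\alpha}\|\mathbf x^k(\alpha)-\mathbf x^k\|^2.$$

Thus every $\alpha\in(0,a]$ passes Eq. (4), and the search stops with $\alpha^k\ge\tau$.

Write $\phi=\phi_{\alpha^k}$. The function $\phi-f$ is differentiable, since $r$ cancels, and its gradient at $\mathbf x^{k+1}$ is

$$\mathbf e=\nabla l(\mathbf x^k)-\nabla l(\mathbf x^{k+1})+(\mathbf x^{k+1}-\mathbf x^k)/\alpha^k.$$

Since $\mathbf x^{k+1}$ minimizes $\phi$, the equality case of Proposition 1 yields

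$$0\le\phi'(\mathbf x^{k+1};\mathbf v^{k+1})=-\|\mathbf v^{k+1}\|^2+\mathbf e^T\mathbf v^{k+1}.$$

Hence $\|\mathbf v^{k+1}\|\le\|\mathbf e\|\le(L+1/\tau)\|\mathbf x^{k+1}-\mathbf x^k\|$. $\square$

## D Properties of L-BFGS

We verify Eq. (5). L-BFGS with memory $m$ starts from a symmetric positive definite seed matrix and applies at most $m$ updates

$$B\mapsto V^TBV+\frac{\mathbf s\mathbf s^T}{\mathbf s^T\mathbf y},\qquad V=I-\frac{\mathbf y\mathbf s^T}{\mathbf s^T\mathbf y},$$

where $\mathbf s=\mathbf x^{j+1}-\mathbf x^j$ and $\mathbf y=\nabla l(\mathbf x^{j+1})-\nabla l(\mathbf x^j)$ for some $j<k$. The safeguards of [8] are as follows, with fixed $\delta,\nu>0$: the seeds are uniformly bounded, a pair is used only if $\mathbf s^T\mathbf y\ge\delta$, and $\nu I$ is added to the result to form $H^k$.

Let $R$ be the diameter of $\mathcal S$, so that $\|\mathbf s\|\le R$ and $\|\mathbf y\|\le LR$. Each update preserves positive semidefiniteness and turns a bound $b$ on the spectral norm into the bound $(1+LR^2/\delta)^2b+R^2/\delta$. After at most $m$ updates, the norm is therefore bounded independently of $k$. Adding $\nu I$ gives Eq. (5). This argument involves only the iterates $\mathbf x^0,\dots,\mathbf x^k$ already computed, so it does not presuppose that the $k$-th line search terminates. $\square$
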